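# Attitude tracking with delayed feedback: the half-turn limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The attitude tracking laws of Wei et al. add a correction to the angular velocity of the target, and need no bound on that velocity. We ask how fast the target may spin when the correction is late. The model is kinematic, measurements are exact, and the delay $\tau$ is constant and known. The follower may use the present velocity of the target and all data that are at least $\tau$ old, but it keeps no record of the velocity in between. We prove that almost global exponential tracking, uniformly over all targets of angular speed at most $\Omega$, is possible if and only if $\Omega\tau<\pi$. The obstruction holds for every deterministic law with this information, and it excludes a uniform finite settling time whenever $\Omega\tau>0$. Below the limit, a finite sum of delayed Frobenius differences achieves tracking. The best exponential rate is asymptotic to $(\pi-\Omega\tau)^2/(4\tau)$ as $\Omega\tau\uparrow\pi$. The original Frobenius law with gain $k$, fed with the delayed attitude, tracks in the same sense exactly when $(k+\Omega)\tau<\pi/2$.

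## I. Introduction

In attitude tracking, rate information and attitude information often travel at different speeds. A gyroscope reading can be forwarded almost at once, whereas a relative attitude may require image processing or a remote computer. Meanwhile the target keeps turning.

Wei, Verginis, Wu, Dimarogonas, Sandberg and Johansson [1] give four kinematic laws on $SO(3)$, two exponential and two finite-time. Each copies the body velocity of the target and adds a correction along the axis of the attitude error. Copying the velocity turns this axis but preserves the error angle, so the target may spin arbitrarily fast. A delayed correction, however, acts along an axis that has since moved. It is natural to ask what speed limit this imposes, and whether a better law can remove it.

We recall some related work. Lyapunov–Krasovskii methods give sufficient conditions for particular torque controllers to stabilize a fixed attitude under delay [2], [3]. The Frobenius law of [1] has the error dynamics of the passive complementary filter [4]. For observers of this kind, a known delay can be compensated by integrating stored velocity measurements [5]. On the circle, frequency-domain criteria give global convergence of delayed phase-locked loops [6], [7]. Limits on a whole class of controllers are known for linear time-invariant control with an uncertain delay [8], and for scalar discrete-time plants with an unknown nonlinearity [9]. To our knowledge, the largest spin that can be tracked from delayed data has not been determined.

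We consider deterministic laws that know the present reference velocity and the whole past up to time $t-\tau$. For targets of speed at most $\Omega$, we obtain three results.

1. Almost global exponential tracking, uniform over the targets, is possible exactly when $\Omega\tau<\pi$. The impossibility is proved for the full nonlinear kinematics. It allows discontinuous and time-varying laws with unbounded gain.
2. The Frobenius law of [1], with gain $k$ and delayed attitude, achieves such tracking exactly when $(k+\Omega)\tau<\pi/2$. Thus filtering older measurements doubles the admissible speed.
3. The optimal exponential rate lies between two explicit bounds, which agree to leading order as $\Omega\tau\uparrow\pi$.

Section II contains two lemmas, and Section III specifies the information available to the follower. The results are proved in Section IV and illustrated in Section V. Section VI concludes.

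**Notations.** The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ denotes an $L^2$ norm in time. For $v\in\mathbb R^3$, the matrix $\hat v\in\mathfrak{so}(3)$ satisfies $\hat v w=v\times w$, and $\vee$ is the inverse map. Differential relations hold almost everywhere.

## II. Preliminaries

The geodesic distance $d(R,R')\in[0,\pi]$ is the rotation angle of $R^\top R'$. It is invariant under left and right multiplication. If unit quaternions $q,q'$ represent $R,R'$, then $\cos(d(R,R')/2)=|q\cdot q'|$.

The first lemma describes one move of the target against a follower that confuses two attitudes.

**Lemma 1.** Let $\alpha,\delta\in(0,\pi/2]$, and define $\delta'\in(0,\delta]$ by
$$\sin(\delta'/2)=\sin\alpha\,\sin(\delta/2).$$
Suppose $d(Q_+,Q_-)\ge\delta$. Then there is a unit vector $v$ such that, for all $P_+,P_-\in SO(3)$,
$$\max_{\sigma\in\{+,-\}} d\big(e^{-\alpha\hat v}Q_\sigma P_+,\ e^{\alpha\hat v}Q_\sigma P_-\big)\ge\delta'. \tag{1}$$

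*Proof.* Put $v_\sigma=Q_\sigma^\top v$. The angle between $v_+$ and $v_-$ is zero when $v$ lies on the axis of $Q_+Q_-^\top$. It equals $d(Q_+,Q_-)$ when $v$ is perpendicular to that axis. By continuity, we can choose $v$ so that the angle is $\delta$.

By bi-invariance, the distance in (1) equals $d(P_+P_-^\top,e^{2\alpha\hat v_\sigma})$. The rotations $e^{2\alpha\hat v_\pm}$ have quaternions $(\cos\alpha,\sin\alpha\,v_\pm)$, whose inner product is
$$\cos^2\alpha+\sin^2\alpha\cos\delta=\cos\delta'\ge0.$$
They are therefore at distance $2\delta'$, and one of them is at least $\delta'$ away from $P_+P_-^\top$. ∎

The second lemma supplies a filter. It is a dual form of Bohman's inequality [10], which says that a probability distribution whose characteristic function vanishes outside $(-\tau,\tau)$ has second moment at least $\pi^2/\tau^2$. We need a finite sum, so we construct one directly.

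**Lemma 2.** If $0<B<\pi/\tau$, there are finitely many $g_i\in\mathbb R$ and $\tau_i\ge\tau$ such that
$$G(\nu):=\sum_i g_i\cos(\nu\tau_i)\ge B^2-\nu^2\qquad\text{for all }\nu\in\mathbb R. \tag{2}$$

*Proof.* Fix $b\in(B,\pi/\tau)$. For a positive integer $\ell$, put
$$\epsilon=\tau/\ell,\qquad h=\tau+\epsilon,\qquad f(\nu)=\frac{2}{\epsilon^2}(\cos\epsilon\nu-\cos\epsilon b).$$
Take $\ell$ so large that $bh<\pi$ and $f(0)>B^2$. Note that $f(0)-\nu^2\le f(\nu)\le f(0)$. The shifted Fejér kernel
$$F(\nu)=1+2\sum_{j=1}^{m-1}(-1)^j\Big(1-\frac jm\Big)\cos(jh\nu)$$
satisfies $0\le F(\nu)\le 1/(m\cos^2(h\nu/2))$. Choose $m$ so that
$$m\cos^2(bh/2)\,\big(f(0)-B^2\big)\ge f(0), \tag{3}$$
and set $G=f\,(1-F)$. This is a cosine sum with delays $jh$ and $jh\pm\epsilon$ for $1\le j<m$, all of which are at least $\tau$.

Where $f\le0$, we have $G\ge f$. Where $f>0$, the frequency $\nu$ is within $b$ of a multiple of $2\pi/\epsilon$, and $2\pi/\epsilon$ is a period of $F$. There (3) gives $fF\le f(0)-B^2$. In both cases (2) follows. ∎

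## III. Problem formulation

As in [1], the target and the follower obey $\dot R_r=R_r\hat\omega_r$ and $\dot R_1=R_1\hat\omega_1$, where $\omega_1$ is the input. The relative attitude $Q=R_r^\top R_1$ satisfies
$$\dot Q=Q\hat\omega_1-\hat\omega_rQ. \tag{4}$$
The error angle is $\theta=d(Q,I)$. Fix $\Omega,\tau>0$. A *reference* is a measurable function $\omega_r:[0,\infty)\to\mathbb R^3$ with $|\omega_r|\le\Omega$.

**Definition 1.** Let $\mathcal I_t$ be the record of $(Q,\omega_r)$ on $[0,t-\tau]$, which is empty for $t<\tau$. An *admissible law* is a deterministic rule
$$\omega_1(t)=\mathcal K\big(t,\omega_r(t),\mathcal I_t\big)$$
that produces locally integrable inputs. It is *additive* if $\omega_1=\omega_r+u$, where $u(t)$ depends only on $t$ and $\mathcal I_t$.

Solutions are constructed uniquely in steps of length $\tau$, so discontinuous laws need no Filippov regularization. The four laws of [1], evaluated at $Q(t-\tau)$, are additive. Laws with the transported feedforward $Q(t-\tau)^\top\omega_r(t)$ are admissible. An admissible law may not store the reference velocity on $(t-\tau,t)$, either directly or through an internal state.

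**Definition 2.** A law *tracks at rate* $\lambda>0$ if for each $\bar\theta<\pi$ there is a constant $C$ such that
$$\theta(t)\le Ce^{-\lambda t}\theta(0),\qquad t\ge0,$$
for every reference and every initial attitude with $\theta(0)\le\bar\theta$. It achieves *almost global exponential tracking* if it tracks at some positive rate.

For additive laws we use both attitude differences of [1]. The Frobenius difference and its potential are
$$y=\tfrac12(Q-Q^\top)^\vee=\sin\theta\,n,\qquad W=1-\cos\theta,$$
where $n$ is the axis of $Q$. They satisfy $|y|^2=W(2-W)$, and (4) gives
$$\dot W=y\cdot u,\qquad \dot y=y\times\omega_r+Mu,\qquad M=\tfrac12\big((\operatorname{tr}Q)I-Q^\top\big). \tag{5}$$
The matrix $M$ multiplies $n$ by $\cos\theta$. On $n^\perp$ it is $\cos(\theta/2)$ times a rotation. Hence
$$|\dot y|\le\Omega|y|+|u|,\qquad \Big|\frac{d}{dt}|y|\Big|\le|u|,\qquad|\dot\theta|\le|u|. \tag{6}$$

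For $\theta<\pi$, the geodesic difference is $x=(\log Q)^\vee=\theta n$. The formula for the derivative of the logarithm [11] gives
$$\dot x=x\times\omega_r+u+\tfrac12x\times u+\frac{1-\frac\theta2\cot\frac\theta2}{\theta^2}\,x\times(x\times u).$$
Since $0\le1-\frac\theta2\cot\frac\theta2\le\theta/\pi$, this can be written as
$$\dot x=u+w,\qquad w\perp x,\qquad |w|\le(\Omega+|u|)\,|x|. \tag{7}$$

## IV. Main result: the half-turn limit

We begin with the obstruction. Its proof hides the latest move of the target from the follower, as in evasion games with an information lag [12].

**Theorem 3.** Let $\alpha=\frac12\min\{\Omega\tau,\pi\}$ and $t_j=j\tau/2$, and fix an admissible law. For every initial attitude $Q(0)$, with at most one exception, there is $c>0$ such that:

1. for each $j\ge1$, some reference gives $\theta(t_j)\ge c\sin^j\alpha$;
2. if the law is additive, a single reference gives $\max_{[t_{j-1},t_j]}\theta\ge c\sin^j\alpha$ for all $j\ge1$.

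Thus, from these initial attitudes, no finite settling time is valid for all references. If $\Omega\tau\ge\pi$, the error does not tend to zero uniformly over the references, and for an additive law some reference is not tracked even asymptotically.

*Proof.* It suffices to show that one of any two distinct initial attitudes has these properties. Let $\delta_0$ be the minimum of their distance and $\pi/2$. Define $\delta_j\in(0,\pi/2]$ by
$$\sin(\delta_j/2)=\sin^j\alpha\,\sin(\delta_0/2),$$
and put $c=\frac2\pi\sin(\delta_0/2)$. Then $\delta_j\ge\pi c\sin^j\alpha$.

*Part I: admissible laws.* A *fork at $t_j$* is a pair of closed-loop runs on $[0,t_j]$ with two properties. Their records agree at all times before $t_j-\tau/2$, and their final attitudes $Q_+,Q_-$ are at least $\delta_j$ apart. The two initial attitudes form a fork at $t_0$.

Given a fork at $t_j$, take $v$ from Lemma 1. Extend each run in two ways, by
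$$\omega_r=\pm\frac{2\alpha}{\tau}\,v\quad\text{on }[t_j,t_{j+1}).$$
On this interval $t-\tau<t_j-\tau/2$, so $\mathcal I_t$ is the same in all four extensions. The input $\omega_1$ can depend on the new sign, but not on which run was extended. The same is therefore true of the increment $P_\pm=R_1(t_j)^\top R_1(t_{j+1})$.

The four final attitudes are $e^{\mp\alpha\hat v}Q_\sigma P_\pm$. By Lemma 1, the two extensions of one of the runs form a fork at $t_{j+1}$. Select that run and repeat.

Each selected run extends the previous one. Together they define one infinite run, and all forks with $j\ge1$ share its initial attitude. By the triangle inequality, one member of the fork at $t_j$ has $\theta(t_j)\ge\delta_j/2$. This proves statement 1.

*Part II: additive laws.* Consider the fork at $t_j$, with $j\ge1$. Let $Q$ be its selected member and $Q'$ the other. On $[t_{j-1},t_j)$ they start at the same attitude, receive the same $u$, and have opposite reference velocities $\omega$ and $-\omega$.

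Write $Q'(t)=Z(t)Q(t_{j-1})P(t)$, where $\dot Z=\hat\omega Z$, $\dot P=P(\hat u-\hat\omega)$, and $Z=P=I$ at $t_{j-1}$. The curve $Y=Z^\top QP^\top$ satisfies
$$\dot Y=2Z^\top(Q\hat\omega-\hat\omega Q)P^\top.$$
Its angular speed is $2|\omega-Q^\top\omega|\le2|\omega|\theta$, where $\theta$ is the error of the selected member. Consequently
$$\delta_j\le d\big(Q(t_j),Q'(t_j)\big)=d\big(Y(t_j),Y(t_{j-1})\big)\le2\alpha\max_{[t_{j-1},t_j]}\theta.$$
Since $2\alpha\le\pi$, the infinite run satisfies statement 2. ∎

**Remark 1.** If $\Omega\tau>\pi$, the jumps of $\omega_r$ are inessential. Replace the constant speed $2\alpha/\tau$ on each interval by a fixed smooth bump of height at most $\Omega$ and integral $\pi/2$. The proof is unchanged, even if the law also receives all present derivatives of $\omega_r$.

We now turn to positive results. Set $y(t)=0$ for $t<0$, and consider the additive law
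$$u(t)=-\kappa\sum_ig_i\,y(t-\tau_i),\qquad\kappa>0. \tag{8}$$
Write
$$\Gamma=\sum_i|g_i|,\qquad L=\max_i\tau_i,\qquad N(t)=\sup_{[t-L,t]}|y|.$$
The next lemma adapts the frequency-domain method used for phase-locked loops [6], [7]. The reference enters only through (6), so its time variation costs nothing.

**Lemma 4.** Suppose that (2) holds and that $\Omega+\kappa\Gamma<B$. Put $\gamma=B^2-(\Omega+\kappa\Gamma)^2$.

1. There is $C_0$, depending only on $B$ and the pairs $(g_i,\tau_i)$, such that every solution under (8) satisfies, for $0\le s\le T$,
$$W(T)-W(s)+\kappa\gamma\int_s^T|y|^2\le\kappa C_0\big(N(s)^2+N(T)^2\big). \tag{9}$$
2. Suppose that for each $\bar\theta<\pi$ there is $D$ such that $W\le DN^2$ along all solutions with $\theta(0)\le\bar\theta$. Then (8) achieves almost global exponential tracking.

*Proof. Part I.* We have $|u|\le\kappa\Gamma N\le BN$. Thus (6) and Gronwall's inequality give
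$$N(t)\le e^{B(t-s)}N(s),\qquad t\ge s\ge0. \tag{10}$$
Let $z$ equal $y$ on $[s,T]$, fall linearly to zero at $s-L$ and at $T+L$, and vanish elsewhere. Put $\zeta(t)=\sum_ig_iz(t-\tau_i)$, so that $\|\zeta\|\le\Gamma\|z\|$. By Plancherel's theorem and (2),
$$\int_{\mathbb R}z\cdot\zeta\ge B^2\|z\|^2-\|\dot z\|^2. \tag{11}$$

On the possibly empty interval $J=[s+L,T]$ we have $u=-\kappa\zeta$. Hence on $J$,
$$\kappa\,z\cdot\zeta=-\dot W,\qquad|\dot z|\le\Omega|z|+\kappa|\zeta|.$$
The rest of the support of $z$ has length at most $3L$. There, by (6) and (10), the functions $z,\dot z,\zeta$ are $O(N(s)+N(T))$. Also $|\dot W|/\kappa\le\Gamma e^{2BL}N(s)^2$ on $[s,T]\setminus J$. With $E=N(s)^2+N(T)^2$, we obtain
$$\int_{\mathbb R}z\cdot\zeta=\frac{W(s)-W(T)}{\kappa}+O(E),\qquad\|\dot z\|^2\le(\Omega+\kappa\Gamma)^2\|z\|^2+O(E).$$
The implied constants depend only on $B,\Gamma,L$. Substitution in (11) gives (9).

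*Part II.* Since $N\le1$ and $0\le W\le2$, inequality (9) shows that $\Phi(s)=\int_s^\infty|y|^2$ is finite. For $t\ge2L$, (6) gives
$$N(t)\le\frac1L\int_{t-L}^t|y|+\int_{t-L}^t|u|\le\Big(\frac1L+B\Big)\int_{t-2L}^t|y|.$$
By the Cauchy–Schwarz inequality,
$$N(t)^2\le C_1\big(\Phi(t-2L)-\Phi(t)\big), \tag{12}$$
where $C_1$ depends only on $B$ and $L$. In particular $N(t)\to0$.

Letting $T\to\infty$ in (9) now gives $\Phi(s)\le C_2N(s)^2$, with $C_2=(C_0+D/\kappa)/\gamma$. Therefore
$$\Phi(0)\le C_2|y(0)|^2,\qquad\Phi(t)\le\frac{C_1C_2}{1+C_1C_2}\,\Phi(t-2L)\quad(t\ge2L).$$
Together with (10), (12) and $\theta^2\le\frac{\pi^2}{2}W\le\frac{\pi^2}2DN^2$, this yields $\theta(t)\le Ce^{-\lambda t}\theta(0)$, uniformly over the references.

After a time depending only on the law, $\Omega$ and $\bar\theta$, we have $\theta\le\pi/2$ and hence $W\le|y|^2$. From then on the recursion holds with $D=1$. The rate can thus be chosen independently of $\bar\theta$. ∎

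With the coefficients constructed in Lemma 2, the law (8) reads
$$\omega_1(t)=\omega_r(t)+\frac{2\kappa}{\epsilon^2}\sum_{j=1}^{m-1}(-1)^j\Big(1-\frac jm\Big)\Big[y(t-jh+\epsilon)-2\cos(\epsilon b)\,y(t-jh)+y(t-jh-\epsilon)\Big]. \tag{13}$$
Its correction is bounded and depends linearly on finitely many delayed relative attitudes. It needs no world frame and no past velocities.

**Theorem 5.** An admissible law achieving almost global exponential tracking exists if and only if $\Omega\tau<\pi$. In that case, for any $B\in(\Omega,\pi/\tau)$, the law (13) achieves it for all sufficiently small $\kappa>0$.

*Proof.* Necessity follows from Theorem 3. For sufficiency, choose $\kappa$ with $\Omega+\kappa\Gamma<B$ and $4\kappa C_0\le1$. Since $N(0)^2=|y(0)|^2\le2(2-W(0))$, inequality (9) with $s=0$ gives
$$2-W(t)\ge\tfrac12\big(2-W(0)\big)-\tfrac14N(t)^2.$$
Multiply by $W(t)\in[0,2]$ and use $W(2-W)=|y|^2\le N^2$. The result is
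$$W(t)\le\frac{3N(t)^2}{1+\cos\theta(0)},$$
so statement 2 of Lemma 4 applies. ∎

The same lemma determines how much of this range is covered by the Frobenius law
$$\omega_1(t)=\omega_r(t)-k\,y(t-\tau),\qquad k>0. \tag{14}$$
The exponential Frobenius law of [1] corresponds to $k=2$.

**Corollary 6.** The law (14) achieves almost global exponential tracking if and only if $(k+\Omega)\tau<\pi/2$. In that case $\theta(0)<\pi$ implies $\theta(t)\le\max\{\theta(0),5\pi/6\}$ for all $t$, so the singularity is avoided.

*Proof. Part I: sufficiency.* The even function $\pi\cos s+s^2-\pi^2/4$ decreases on $[0,\pi/2]$, vanishes at $\pi/2$, and increases afterwards. Thus (2) holds with $B=\pi/(2\tau)$ and the single coefficient $g_1=\pi/\tau^2$ at delay $\tau$. Taking $\kappa=k/g_1$ gives $\Omega+\kappa\Gamma=\Omega+k<B$.

It remains to prove the bound on $\theta$, because $W=|y|^2/(1+\cos\theta)$ then gives the hypothesis in statement 2 of Lemma 4. The angle is constant on $[0,\tau]$. Suppose that $t>\tau$, that $\theta<\pi$ on $[0,t]$, and that $\theta(t)>5\pi/6$. Since $|\dot\theta|\le k$ and $k\tau<\pi/2$, we have $\theta>\pi/3$ on $[t-\tau,t]$. On that interval, the component of $\dot y$ perpendicular to $n$ gives
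$$|\dot n|\le\Omega+\frac{|u|}{2\sin(\theta/2)}\le\Omega+k.$$
The axes $n(t-\tau)$ and $n(t)$ therefore form an acute angle, and $\dot W(t)=-k\,y(t)\cdot y(t-\tau)<0$. This proves the bound.

*Part II: necessity.* Take the constant reference $\omega_r=(0,0,-\nu_0)^\top$ with $0\le\nu_0\le\Omega$. At each time the solution depends smoothly on $Q(0)$, so the estimate in Definition 2 passes to the linearization at $I$. Identify the plane of the first two coordinates with $\mathbb C$. Then the solution of
$$\dot z(t)=i\nu_0z(t)-kz(t-\tau),\qquad z(0)=1,\qquad z(t)=0\ \ (t<0),$$
decays exponentially. Taking Laplace transforms, we see that $p-i\nu_0+ke^{-p\tau}$ has no zero with $\operatorname{Re}p\ge0$.

If $k\tau\le\pi/2\le(k+\Omega)\tau$, the choice $\nu_0=\pi/(2\tau)-k$ produces the zero $p=i\pi/(2\tau)$. If $k\tau>\pi/2$, take $\nu_0=0$; it is classical that $p+ke^{-p\tau}$ then has a zero in the right half-plane [13]. ∎

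Finally we consider the speed of convergence. For $\Omega\tau<\pi$, let $\lambda^*$ be the supremum of the rates at which admissible laws track. The local controller in the next proof is a scalar instance of $H^\infty$ design for dead-time systems [14], [15], and we verify the required properties directly. Unlike (13), it differentiates the delayed measurement.

**Theorem 7.** Let $0<\Omega\tau<\pi$. For every $\beta$ with $\max\{\Omega\tau,\pi/2\}<\beta\tau<\pi$,
$$\sqrt{\frac{\beta^2}{\sin^2\beta\tau}-\Omega^2}+\beta\cot\beta\tau\ \le\ \lambda^*\ \le\ \frac2\tau\log\frac1{\sin(\Omega\tau/2)}. \tag{15}$$
Every positive rate below the left side is achieved by an additive law whose correction uses only delayed attitudes. With $\Delta=\pi-\Omega\tau$,
$$\tau\lambda^*=\tfrac14\Delta^2+O(\Delta^3)\qquad\text{as }\Delta\downarrow0. \tag{16}$$

*Proof.* The upper bound follows from statement 1 of Theorem 3. We construct a law for the lower bound.

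*Part I: a local law.* Put $a_0=-\beta\cot\beta\tau>0$. A positive $\lambda$ below the left side of (15) satisfies $(a_0+\lambda)^2+\Omega^2<a_0^2+\beta^2$. Choose $a>a_0$ and $\eta>0$ such that
$$\rho:=\sqrt{(a+\lambda)^2+(\Omega+\eta)^2}\ <\ \mu:=\sqrt{a^2+\beta^2}.$$
Because $a>a_0$, the function $\phi(s)=\beta\cos\beta s+a\sin\beta s$ is positive on $[0,\tau]$.

For $t\ge0$ define
$$X=e^{\lambda t}x,\qquad U=e^{\lambda t}u,\qquad V=\dot X+aX-U.$$
Here we use the left derivative, and set $V=0$ where it does not exist. Set $U=V=0$ for $t<0$. The local law is the Volterra equation
$$\phi(\tau)U(t)+\mu^2\int_0^\tau\sin(\beta s)\,U(t-\tau+s)\,ds=-\beta V(t-\tau). \tag{17}$$
It determines $u(t)$ from the attitudes up to time $t-\tau$. By (7), $V=e^{\lambda t}((a+\lambda)x+w)$ with $w\perp x$. Therefore
$$|V|\le\rho|X|\qquad\text{whenever }|u|\le\eta\text{ and }\theta<\pi. \tag{18}$$

*Part II: its gain.* Define the entire functions
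$$S(p)=\int_0^\tau\sin(\beta s)e^{-p(\tau-s)}ds,\qquad A(p)=\phi(\tau)+\mu^2S(p),\qquad H(p)=\sin\beta\tau+(a-p)S(p).$$
Integration gives
$$(p^2+\beta^2)S+\beta\cos\beta\tau-p\sin\beta\tau=\beta e^{-p\tau}, \tag{19}$$
and hence $A-\beta e^{-p\tau}=(p+a)H$. Regard $V$ as the input of the linear system formed by (17) and $\dot X=-aX+U+V$. The Laplace transforms satisfy
$$\widetilde U=-\frac{\beta e^{-p\tau}}{A}\widetilde V,\qquad\widetilde X=\frac{x(0)}{p+a}+\frac HA\widetilde V. \tag{20}$$

Take squared moduli in (19) at $p=i\nu$, and divide by $\beta^2-\nu^2$. By continuity, for all real $\nu$,
$$(\beta^2-\nu^2)|S|^2+2\operatorname{Re}\big[(\beta\cos\beta\tau+i\nu\sin\beta\tau)S\big]-\sin^2\beta\tau=0.$$
Expansion shows that $|A|^2-\mu^2|H|^2-\phi(\tau)^2$ is $\mu^2$ times the left side. Thus
$$|A(i\nu)|^2=\phi(\tau)^2+\mu^2|H(i\nu)|^2. \tag{21}$$

To see that $A$ has no zeros in $\operatorname{Re}p\ge0$, keep $a,\beta$ fixed and replace $\tau$ by $\tau'\in[0,\tau]$. Identity (21) still holds and $\phi(\tau')>0$, so no zero lies on the imaginary axis. By (19), $S\to0$ as $|p|\to\infty$ in the closed right half-plane, uniformly in $\tau'$. By the argument principle, the number of zeros there is independent of $\tau'$. It is zero at $\tau'=0$, where $A=\beta$.

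It follows that $1/A$ and $H/A$ are bounded and analytic in the right half-plane. By (21), they define causal operators on $L^2$ with norms at most $1/\phi(\tau)$ and $1/\mu$.

*Part III: local convergence.* Suppose that $|u|\le\eta$ and $\theta\le\pi/2$ on $[0,T]$. Apply (20) with $V$ truncated at $T$. By causality and (18), the norms on $[0,T]$ satisfy
$$\|X\|\le\frac{\theta(0)}{\sqrt{2a}}+\frac\rho\mu\|X\|.$$
Hence $X$, $V$, $U$ and $\dot X$ have $L^2$ norms at most $C\theta(0)$. Here and below, $C$ is independent of $T$ and the reference. The inequality $|X(t)|^2\le\theta(0)^2+2\|X\|\|\dot X\|$ and (18) then give $|X|,|V|\le C\theta(0)$ on $[0,T]$.

Because of the delay in (17), the $L^2$ bound on $U$ holds on $[0,T+\tau]$. Equation (17) and the Cauchy–Schwarz inequality give $|U|\le C\theta(0)$ on that interval. By (6), also $\theta\le C\theta(0)$ there.

Thus there is $r\in(0,\pi/2)$ such that, if $\theta(0)\le r$, the assumptions extend from $[0,T]$ to $[0,T+\tau]$. They hold on $[0,\tau]$, where $u=0$. By induction,
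$$\theta(t)\le Ce^{-\lambda t}\theta(0)\qquad\text{for all }t\ge0\text{ whenever }\theta(0)\le r.$$

*Part IV: almost global convergence.* Use (13) until the first time $t_*\ge\tau$ at which
$$\theta(t_*-\tau)+\int_{t_*-\tau}^{t_*}|u|\le r.$$
This test can be computed from delayed attitudes, and by (6) it guarantees $\theta(t_*)\le r$. Then start the local law with time origin $t_*$. For $\theta(0)\le\bar\theta<\pi$, Theorem 5 bounds $t_*$ uniformly and gives $\theta\le C\theta(0)$ up to that time. The combined law therefore tracks at rate $\lambda$, which proves (15).

For (16), take $\beta\tau=\pi-\Delta/2$. Then
$$\tau a_0=2\pi/\Delta+O(1),\qquad\tau^2(\beta^2-\Omega^2)=\pi\Delta+O(\Delta^2).$$
So $\tau$ times the lower bound $\sqrt{a_0^2+\beta^2-\Omega^2}-a_0$ equals $\Delta^2/4+O(\Delta^3)$. On the other side, $\tau$ times the upper bound is $-2\log\cos(\Delta/2)=\Delta^2/4+O(\Delta^4)$. ∎

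**Remark 2.** The closest positive result is the predictor of [5]. A follower that stores both velocities on $[t-\tau,t]$ can integrate (4), recover $Q(t)$, and apply the laws of [1] at any speed. Theorem 5 says exactly when such storage can be dispensed with. Theorem 3 also applies when an additive correction is computed from current data but takes effect $\tau$ later. The missing velocities then lie in the future, and no storage can supply them.

## V. Examples

The numbers in this section are evaluations of the formulas above.

For $\tau=0.1$ s, the Frobenius law of [1] with $k=2\ \mathrm{s}^{-1}$ tracks in the sense of Definition 2 exactly when $\Omega<5\pi-2\approx13.7$ rad/s. No choice of $k$ reaches $5\pi\approx15.7$ rad/s. Laws of the form (13) cover every speed below $10\pi\approx31.4$ rad/s, and no admissible law covers more. For instance, $B=2/\tau$, $b=2.3/\tau$, $\ell=10$ and $m=50$ satisfy the conditions in Lemma 2. With a small enough gain, this filter handles any given $\Omega<20$ rad/s.

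The table evaluates (15), with the bounds rounded outwards.

| $\Omega\tau$ | $\beta\tau$ | lower bound on $\tau\lambda^*$ | upper bound on $\tau\lambda^*$ |
|---|---|---|---|
| $\pi/2$ | 2.10 | 0.629 | 0.694 |
| 2 | 2.45 | 0.320 | 0.346 |
| 2.5 | 2.80 | 0.100 | 0.105 |
| 3 | 3.07 | 0.00496 | 0.00502 |

## VI. Conclusion

We studied kinematic attitude tracking from the present reference velocity and exact data delayed by $\tau$. Uniform almost global exponential tracking is possible exactly when the speed bound is below half a turn per delay, and the optimal rate vanishes quadratically at that limit. The unmodified Frobenius law stays below a quarter turn, and no admissible law retains a uniform finite settling time. Open questions include the exact rate away from the limit, the effect of storing only part of the recent velocity, and the corresponding limit for torque control.
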